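# Critical scales for exact interpolation on non-Euclidean spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Courrieu (2005) showed that a normalized exponential network can interpolate $m$ points of spacing $s$ when its scale parameter exceeds $\ln(m-1)/s$. For a random sample of dimension $d$, this bound is of order $m^{2/d}\ln m$. We determine how far the scale can be lowered without losing uniform convergence on Lipschitz functions, assuming that balls of radius $r$ have probability $O(r^d)$. On metric spaces, any nondecreasing schedule $\beta_m$ with $\sum m^4\beta_m^{-4d}<\infty$ almost surely gives an asymptotically optimal worst-case error. Conversely, for each $d>5/4$, we construct one compact metric space and one Lipschitz function for which every other nondecreasing schedule with relative increments $O(1/m)$ almost surely gives unbounded errors. The critical exponent is therefore $5/(4d)$. Without the triangle inequality it is $3/(2d)$, for $d>3/2$. On the cube with the maximum norm, in dimension $d\ge3$, the interpolators of a linear function are almost surely unbounded for $\beta_m=m^\theta$ with $1/d<\theta\le5/(4d)$.

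## 1. Introduction

Exponential kernels give invertible interpolation matrices at every scale on Euclidean spaces (Micchelli, 1986), but this fails for general dissimilarities $\delta$. Courrieu (2005) proposed networks whose basis functions are the kernels $e^{-\beta\delta(X,X_i)}$ divided by their sum, and he gave two guarantees for them. His convergence theorem allows $\beta$ to tend to infinity arbitrarily slowly, but its proof takes the observed values as weights. His interpolation theorem concerns the weights that are actually computed, and shows that they exist for $\beta>\ln(m-1)/s$. Nothing is proved there about the convergence of the computed network. His experiments show nearly stepwise surfaces for large $\beta$, and growing oscillations as $\beta$ decreases. This raises the question of how small $\beta$ can safely be.

We answer it for random samples, assuming that balls of radius $r$ have probability $O(r^d)$. Put $k=5$ for metric spaces and $k=3$ for arbitrary dissimilarities. Theorem 1 shows that scales growing faster than
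$$m^{k/((k-1)d)}$$
suffice for the interpolator to have essentially the error bound of the nearest neighbor rule, in probability. A series condition gives the same conclusion almost surely. Theorem 3 shows that both conditions are sharp over this class of spaces when $d>k/(k-1)$, the second among nondecreasing schedules with relative increments $O(1/m)$. The examples are spaces of symbol strings. On one of them, even the best choice of $\beta$ in hindsight fails below the slightly smaller exponent $k/((k-1)d+1)$ (Theorem 2). Finally, the same series decides convergence on the cube with the maximum norm, for $d\ge3$ and for such schedules that exceed $m^{\theta}$ with some $\theta>1/d$ (Theorem 4).

The closest earlier work comes from the theory of magnitude. Leinster (2013) obtained the bound $\ln(m-1)/s$ for metric spaces, and it remains the general guarantee in use (Sahasrabuddhe & Lambiotte, 2026; Saigo, 2026). Leinster also recorded that the five-point bipartite graph $K_{3,2}$ has a singular matrix at one scale. Meckes (2013) showed that metric spaces with four points have positive definite matrices, and Baxter (1991) built singular distance matrices for $p$-norms with $p>2$. These facts suggest the role of the number five, but they do not control the error. Four-point matrices can be arbitrarily close to singular, and on the cube the interpolators diverge although no matrix is ever singular. We need an inequality that is uniform over all four-point spaces, and a quantitative analysis of nearly singular clusters inside a large sample.

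In approximation theory, stability results for kernel interpolation usually concern positive definite kernels and quasi-uniform nodes (De Marchi & Schaback, 2010; De Marchi & Wendland, 2020). Results on almost sure solvability at random nodes (Dell'Accio, Sommariva, & Vianello, 2023) do not bound the error. The inconsistency theorems of Rakhlin and Zhai (2019) and Buchholz (2022) rely on noise, whereas our data are exact. We know of no earlier sharp threshold for the present problem. Among the tools, the counting of small clusters is standard for random geometric graphs (Penrose, 2003), and placing a graph metric at each level of a space of strings goes back to Davies (1971).

## 2. Problem statement

### 2.1. Input space and sampling probability

Let $(\Omega,\mu)$ be a probability space, and let $\delta:\Omega\times\Omega\to[0,\infty)$ be measurable, with $\delta(X,X)=0$. Put $B(X,r)=\{Y:\delta(X,Y)\le r\}$. We assume that, for some $A,d>0$,
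$$\mu(B(X,r))\le Ar^d\qquad(X\in\Omega,\ r>0).\tag{1}$$
In all our examples the reverse inequality also holds for $r\le1$, with another constant, so that $d$ is the dimension of the space.

The nodes $X_1,\dots,X_m$ are the first $m$ terms of an independent sequence with law $\mu$. We write
$$\delta_{ij}=\delta(X_i,X_j),\qquad h_m=\sup_{X\in\Omega}\min_{i\le m}\delta(X,X_i).$$
If $\delta$ is within a constant factor of a compact metric and $\mu$ has full support, then $h_m\to0$ almost surely. Indeed, each ball of any fixed finite cover eventually receives a node.

### 2.2. Objective function

The objective function $f$ is real valued and $L$-Lipschitz, that is, $|f(X)-f(Y)|\le L\,\delta(X,Y)$ for all $X,Y$. We write $f_i=f(X_i)$.

### 2.3. Interpolator

For $\beta>0$ and $w\in\mathbb R^m$, put
$$K(X,Y)=e^{-\beta\delta(X,Y)},\qquad D(X)=\sum_jK(X,X_j),\qquad u(X)=\sum_jw_jK(X,X_j).$$
Courrieu's network is $\varphi=u/D=\sum_jw_jg_j$, where $g_j=K(\cdot,X_j)/D$. With $Z=(K(X_i,X_j))$, it interpolates $f$ exactly when
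$$(Zw)_i=D(X_i)f_i\qquad(1\le i\le m).\tag{2}$$
Let $E_m(f,\beta)=\|f-\varphi\|_\infty$ for the solution of (2), and let $E_m=\infty$ if $Z$ is singular. The lower bounds do not depend on this convention, since they are proved for every solution of (2).

### 2.4. Schedules

A *schedule* is a deterministic sequence $\beta_m>0$. It is *gradual* if
$$\beta_m\le\beta_{m+1}\le(1+O(1/m))\,\beta_m .$$
All powers $m^\theta$ with $\theta\ge0$ are gradual. For $k\in\{3,5\}$, the two conditions to be studied are
$$m^k\beta_m^{-(k-1)d}\to0,\tag{3}$$
$$\sum_m m^{k-1}\beta_m^{-(k-1)d}<\infty.\tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Lemmas 2–4. Elsewhere they may depend on the space and on other fixed parameters, but not on the sample or its size.

## 3. Uniform convergence above the critical scale

### 3.1. Decomposition of the error

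Write $w_i=f_i+v_i$. Then (2) becomes
$$Zv=\rho,\qquad \rho_i=\sum_jZ_{ij}(f_i-f_j).\tag{5}$$
One has $\beta\delta(X,X_j)=-\ln g_j(X)-\ln D(X)$ and $-\ln D(X)\le\beta h_m$. The entropy of the probability vector $(g_j(X))$ is at most $\ln m$. Hence $\sum_jg_j(X)\delta(X,X_j)\le h_m+(\ln m)/\beta$, and
$$|f(X)-\varphi(X)|\le L\Big(h_m+\frac{\ln m}{\beta}\Big)+\Big|\sum_jv_jg_j(X)\Big|.\tag{6}$$
We shall bound the last term by $CL/\beta$.

### 3.2. Arbitrary dissimilarities

**Lemma 1.** *Let $m\ge2$. Suppose that $\delta_{ij}>0$ for $i\ne j$, and that $\sum_{j\ne i}e^{-\beta\delta_{ij}/2}\le1$ for every $i$. Then $Z$ is invertible and $\|v\|_\infty\le2L/\beta$.*

**Proof.** Since $e^{x/2}-1\ge x/2$,
$$1-\sum_{j\ne i}Z_{ij}\ \ge\ \sum_{j\ne i}\big(Z_{ij}^{1/2}-Z_{ij}\big)\ \ge\ \frac\beta2\sum_{j}Z_{ij}\delta_{ij}\ >\ 0 .$$
Thus $Z$ is strictly diagonally dominant. At an index $i$ maximizing $|v_i|$, equation (5) gives
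$$\Big(1-\sum_{j\ne i}Z_{ij}\Big)|v_i|\le|\rho_i|\le L\sum_jZ_{ij}\delta_{ij}.$$
The two inequalities together give the bound. □

### 3.3. Metric spaces

Three nodes within $(\ln2)/\beta$ of each other already destroy strict diagonal dominance, so another argument is needed. In this subsection $\delta$ is a metric and $\beta=1$.

For a function $\psi$ on a finite metric space $P$, let $N(\psi)$ be the larger of $\|\psi\|_\infty$ and its Lipschitz constant. Let $Z_P$ be the kernel matrix of $P$. For any point $X$ of a metric space containing $P$, the inequality $|e^{-x}-e^{-y}|\le\max(e^{-x},e^{-y})|x-y|$ gives
$$N\big(K(X,\cdot)|_P\big)\le\max_{Y\in P}K(X,Y).\tag{7}$$

**Lemma 2.** *If $|P|\le4$, then for all $v$ and $\psi$,*
$$\langle v,\psi\rangle^2\le C\,N(\psi)^2\;v^TZ_Pv.\tag{8}$$
*If $|P|\le3$, one can replace $N(\psi)^2$ by $\|\psi\|_\infty N(\psi)$.*

**Proof.**

*Step 1.* We represent $P$ as a rectangle with a leg at each corner (see Dress, 1984). Number four points so that $\delta_{13}+\delta_{24}$ is the largest of the three sums over pairings. With indices modulo 4, define the nonnegative numbers
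$$l_i=\tfrac12(\delta_{i,i-1}+\delta_{i,i+1}-\delta_{i-1,i+1}),$$
$$a=\tfrac12(\delta_{13}+\delta_{24}-\delta_{14}-\delta_{23}),\qquad b=\tfrac12(\delta_{13}+\delta_{24}-\delta_{12}-\delta_{34}).$$
Let $p_1,\dots,p_4$ be $(0,0),(a,0),(a,b),(0,b)$. Substitution shows that
$$\delta_{ij}=l_i+l_j+\|p_i-p_j\|_1\qquad(i\ne j).$$
For at most three points, such a formula holds with all $p_i$ equal. Put $y_i=e^{-l_i}v_i$ and $Z_0=(e^{-\|p_i-p_j\|_1})$. Then
$$v^TZ_Pv=y^TZ_0y+\sum_i(1-e^{-2l_i})v_i^2.\tag{9}$$

*Step 2.* Write $N=N(\psi)$. Following McShane (1934), let $\bar\psi_i$ be the number
$$\min_j\big[\psi_j+N(l_j+\|p_i-p_j\|_1)\big],$$
truncated to $[-\|\psi\|_\infty,\|\psi\|_\infty]$. Then $|\bar\psi_i-\psi_i|\le Nl_i$ and $|\bar\psi_i-\bar\psi_j|\le N\|p_i-p_j\|_1$. With $\varepsilon_i=\psi_i-e^{-l_i}\bar\psi_i$, we have
$$\langle v,\psi\rangle=\langle y,\bar\psi\rangle+\langle v,\varepsilon\rangle .$$
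The number $|\varepsilon_i|$ is at most $2\|\psi\|_\infty$, and also at most $2N\min(1,l_i)$. Since $1-e^{-x}\ge\frac12\min(1,x)$, it follows that $\varepsilon_i^2\le8\|\psi\|_\infty N(1-e^{-2l_i})$. Therefore
$$\langle v,\varepsilon\rangle^2\le32\,\|\psi\|_\infty N\sum_i(1-e^{-2l_i})v_i^2 .$$
If all $p_i$ coincide, then $\bar\psi$ is constant and $\langle y,\bar\psi\rangle^2\le\|\psi\|_\infty^2\,y^TZ_0y$. In view of (9), this settles the case $|P|\le3$.

*Step 3.* For four points, $Z_0$ has the orthonormal eigenvectors
$$\tfrac12(1,1,1,1),\quad\tfrac12(1,-1,-1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,1,-1),$$
with eigenvalues $(1\pm e^{-a})(1\pm e^{-b})$. Put $a'=\min(1,a)$ and $b'=\min(1,b)$. The eigenvalues are, in order, at least
$$1,\quad a'/2,\quad b'/2,\quad a'b'/4,$$
and the coordinates of $\bar\psi$ in this basis are bounded in absolute value by
$$2N,\quad 2Na',\quad 2Nb',\quad 2N\min(a',b').$$
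Each squared coordinate is thus at most $16N^2$ times its eigenvalue. The Cauchy–Schwarz inequality gives $\langle y,\bar\psi\rangle^2\le64N^2y^TZ_0y$, and (8) follows from (9) and Step 2. □

Inequality (8) implies that $Z_P$ is positive definite, and we then write $\|v\|_P^2=v^TZ_Pv$. Call a set *$R$-connected* if the graph joining its points at distance at most $R$ is connected.

**Lemma 3.** *There is an absolute constant $R_0$ such that (8) also holds for every five-point metric space that is not $R_0$-connected.*

**Proof.** Split the space into nonempty parts $P,Q$ at distance greater than $R_0$, with $|Q|\le2$. We claim that the cross term of the quadratic form satisfies
$$\Big|\sum_{Y\in Q}v_Y\langle v_P,K(Y,\cdot)\rangle\Big|\le Ce^{-R_0}\|v_P\|_P\|v_Q\|_Q .$$
For $|Q|=1$, this follows from (7) and (8).

Otherwise $|P|=3$ and $Q=\{Y,Y'\}$. Write $z=K(Y,Y')$ and $v_Q=(x+y,x-y)$, so that
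$$\|v_Q\|_Q^2=2(1+z)x^2+2(1-z)y^2 .$$
The cross term is $x\langle v_P,\psi_+\rangle+y\langle v_P,\psi_-\rangle$, where $\psi_\pm=K(Y,\cdot)\pm K(Y',\cdot)$ on $P$. By (7), $N(\psi_\pm)\le2e^{-R_0}$. By the triangle inequality, $\|\psi_-\|_\infty\le e^{-R_0}(1-z)$. The three-point form of Lemma 2 now proves the claim.

For $R_0$ large enough, the full quadratic form is therefore at least $\frac12(\|v_P\|_P^2+\|v_Q\|_Q^2)$. It remains to apply (8) on each part. □

**Lemma 4.** *Let $m$ exceed an absolute constant, and let the spacing of the nodes be at least $\sigma\in(0,1]$. Put $R=4\ln(m/\sigma)$. Suppose that no five nodes are $R_0$-connected and no six nodes are $R$-connected. Then $Z$ is positive definite, and $|\sum_jv_jg_j(X)|\le CL$ for all $X\in\Omega$.*

**Proof.** We may take $L=1$. Each $R$-connected component $P$ of the node set has at most five points, and satisfies (8) by Lemmas 2 and 3.

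*Step 1.* Taking for $\psi$ the indicator of a point in (8) shows that the eigenvalues of $Z_P$ are at least $c\sigma^2$. Entries of $Z$ joining different components are at most $e^{-R}=\sigma^4/m^4$, so they form a matrix of norm at most $\sigma^4/m^3$. The eigenvalues of $Z$ are thus at least $c\sigma^2/2$. Since $|\rho_i|\le m$, equation (5) gives $\|v\|_\infty\le Cm^{3/2}/\sigma^2$.

*Step 2.* On a component $P$, equation (5) reads $Z_Pv_P=\psi+\psi'$, where
$$\psi(X)=\sum_{j\in P}K(X,X_j)(f(X)-f_j),\qquad \psi'(X_i)=\sum_{j\notin P}Z_{ij}(f_i-f_j-v_j).$$
By Step 1, $|\psi'|\le me^{-R}(R+Cm^{3/2}/\sigma^2)\le\sigma$, so that $N(\psi')\le2$.

Each term of $\psi$ is bounded by 1. If $x=\delta(X,X_j)\le\delta(Y,X_j)$, the values of the $j$-th term at $X$ and $Y$ differ by at most $(xe^{-x}+1)\,\delta(X,Y)$. Hence $N(\psi)\le10$. Now (8) gives
$$\|v_P\|_P^2=\langle v_P,\psi+\psi'\rangle\le C\|v_P\|_P,$$
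that is, $\|v_P\|_P\le C$.

*Step 3.* By (7) and (8), for every $X\in\Omega$,
$$\Big|\sum_{j\in P}v_jK(X,X_j)\Big|\le C\sum_{j\in P}K(X,X_j).$$
Summing over the components and dividing by $D(X)$ completes the proof. □

### 3.4. Random nodes

**Theorem 1.** *Assume (1). Let $k=3$, or let $\delta$ be a metric and $k=5$. For a suitable absolute constant $C_0$, consider the assertion that*
$$E_m(f,\beta)\le L\Big(h_m+\frac{\ln m+C_0}{\beta}\Big)\tag{10}$$
*for all $\beta\ge\beta_m$, all $L$, and all $L$-Lipschitz $f$.*

*(a) Under (3), it holds on an event whose probability tends to 1.*

*(b) If the schedule is nondecreasing and satisfies (4), it holds almost surely for all large $m$.*

**Proof.** Let $M$ and $b$ satisfy $M^kb^{-(k-1)d}\le1$. We show that (10) holds for all $m_0\le m\le M$ and all $\beta\ge b$, with $m_0$ absolute, outside an event of probability at most
$$C\big(M^kb^{-(k-1)d}+M^{-1/5}\big).\tag{11}$$

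*Step 1: $k=5$.* By (1) and a union bound over spanning trees, $j$ independent points are $r$-connected with probability at most $j^{j-2}(Ar^d)^{j-1}$. Put $\sigma=M^{-3/d}$ and $R=4\ln(M/\sigma)$. Among the first $M$ nodes, we exclude the following events:

- five nodes are $(R_0/b)$-connected, which has probability at most $CM^5b^{-4d}$;
- six nodes are $(R/b)$-connected, which has probability at most $CM^6(R/b)^{5d}\le CM^{-1/4}(\ln M)^{5d}$;
- two nodes are within $\sigma$ of each other, which has probability at most $A/M$.

Since $\beta\ge b\ge1$, Lemma 4 then applies to the metric $\beta\delta$, for which $f$ has Lipschitz constant $L/\beta$. Inequality (6) gives (10).

*Step 2: $k=3$.* By (1), almost surely $\delta_{ij}>0$ for all $i\ne j$. Condition on $X_i$. The variables $q_j=e^{-b\delta_{ij}/2}$, for $j\ne i$ and $j\le M$, are independent. Integration of (1) gives $\mathbb Eq_j^\gamma\le C_\gamma b^{-d}$ for every $\gamma>0$. Suppose that $S=\sum q_j>1$.

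If all $q_j\le1/2$, then $\sum_{j\ne l}q_jq_l\ge S^2-S/2\ge1/2$. By Markov's inequality, this has probability at most $CM^2b^{-2d}$.

If some $q_j>1/2$, then $b\delta_{ij}/4\le1-q_j\le\min(1,S-q_j)$, and $S-q_j$ is independent of $X_j$. With $\gamma=\min(1,d)$, the probability of this for a given $j$ is at most
$$Cb^{-d}\,\mathbb E\big[\min(1,S-q_j)^d\big]\le Cb^{-d}\sum_{l\ne i,j}\mathbb Eq_l^\gamma\le CMb^{-2d}.$$

Summing over $j$ and $i$, we find that the hypothesis of Lemma 1 holds at $(M,b)$ outside an event of probability $CM^3b^{-2d}$. It persists when nodes are removed or the scale is increased, and (6) again gives (10).

*Step 3.* For (a), take $M=m$ and $b=\beta_m$. For (b), take $M=2^{j+1}$ and $b=\beta_{2^j}$. By monotonicity, $M^kb^{-(k-1)d}$ is at most $C$ times the part of the series (4) with $2^{j-1}<m\le2^j$. The bounds (11) are thus summable in $j$, and the Borel–Cantelli lemma applies. □

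On a metric space, (10) is asymptotically optimal, including its constant. The balls of radius $h_m$ around the nodes cover $\Omega$, so $h_m\ge(Am)^{-1/d}$, and the right side of (10) is $(1+o(1))Lh_m$. No method has a worst-case error below $Lh_m$, because the two functions $\pm L\min_i\delta(\cdot,X_i)$ give the same data.

## 4. Resonance

### 4.1. Foundations

We now isolate the cause of divergence. In this section $f$ is fixed and bounded. Besides (1), we assume two properties that will be checked in each example.

**(A1)** The function $\delta$ is symmetric and within a constant factor of a metric.

**(A2)** Almost surely, for all large $m$, every network with $\beta\ge1$ satisfies $\|w\|_\infty\le m^6\|\varphi\|_\infty$.

We also fix a constant $\kappa>1$, which will be chosen large enough in each example.

**Definition 1.** Let $\beta r\ge1/\kappa$, and let $T=\{Y_1,\dots,Y_k\}$ lie in the ball $B=B(Y_1,\kappa r)$. Then $T$ is an *$(r,\eta)$-resonator* at $\beta$ if the following conditions hold.

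**(R1)** There is a symmetric matrix $S$, whose entries are within $\kappa\eta$ of those of the kernel matrix $Z_T$, and a vector $v$ with
$$\|v\|_\infty=1,\qquad Sv=0,\qquad\Big|\sum_iv_i(S\mathbf1)_if(Y_i)\Big|\ge r/\kappa .$$

**(R2)** For every $w\in\mathbb R^k$, one has $\|w\|_\infty\le\kappa\sup_{Y\in B}|\sum_jw_jK(Y,Y_j)|$.

By (A1), there is a constant $C_1$ such that, for $m\ge3$, all points outside $B(Y_1,C_1r\ln m)$ have dissimilarity at least $8\kappa r\ln m$ from all points of $B$. We call $T$ *isolated* among $m$ nodes if no other node lies in $B(Y_1,C_1r\ln m)$.

**Lemma 5.** *Suppose that the nodes contain an isolated $(r,\eta)$-resonator, with $\eta\ge1/m$. Then every solution of (2) with $\|w\|_\infty\le m^6\|\varphi\|_\infty$ satisfies $\|\varphi\|_\infty\ge cr/\eta$.*

**Proof.** Put $H=\|\varphi\|_\infty$, and note that $|f_i|\le H$. On $B$, the kernel of each node outside $T$ is at most $m^{-8}$. Together, these nodes contribute at most $1/m$ to $D$ and at most $H/m$ to $|u|$.

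Hence $|\sum_{j\in T}w_jK(\cdot,X_j)|\le(k+2)H$ on $B$, and (R2) gives $\|w_T\|_\infty\le CH$. The equations (2) at the points of $T$ now yield
$$(Sw_T)_i=(S\mathbf1)_if(Y_i)+O(\eta H).$$
Multiply by $v_i$ and sum. The left side vanishes, so (R1) gives $r/\kappa\le C\eta H$. □

### 4.2. Occurrence of resonators

**Definition 2.** A *system of sites* at scale $r$ consists of at least $r^{-d}/\kappa$ disjoint sets of diameter at most $\kappa r$. Each site is divided into $k$ parts, and all parts have the same measure $p\ge r^d/\kappa$. A *transversal* of a site has one point in each part.

The system is *tuned* if every transversal admits a number $b\in[1/(\kappa r),\kappa/r]$ with the following property. Whenever $\eta\le1/\kappa$ and $b\le\beta\le(1+\eta)b$, the transversal is an $(r,\eta)$-resonator at $\beta$.

**Lemma 6.** *Fix $\gamma<d$, and consider a system of sites at a sufficiently small scale $r$. Let $m'\ge0$ and $m'+k\le m\le m''\le r^{-\gamma}$. Conditionally on the first $m'$ nodes, with probability at least*
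$$c\min\big(1,(m-m')^kr^{(k-1)d}\big),$$
*the first $m$ nodes contain a transversal that is isolated among the first $m''$ nodes.*

**Proof.** Surround each site by a ball of radius $Cr\ln(1/r)$, called its guard, large enough to contain the site and the isolation ball of every transversal. Each guard has measure at most $C(r\ln(1/r))^d$, which is $o(1/m'')$.

By (A1), (1) and the disjointness of the sites, a point belongs to at most $C\ln^d(1/r)$ guards. Hence there are $N\ge cr^{-d}$ sites whose guards contain none of the first $m'$ nodes.

For each such site, consider the event that exactly $k$ of the first $m''$ nodes fall in its guard, that they have indices at most $m$, and that they form a transversal. Put $\nu=m-m'$ and $\pi=\nu(\nu-1)\cdots(\nu-k+1)\,p^k$. The event has probability between $\pi/2$ and $\pi$. Two such events occur together with probability at most $\pi^2$, since transversals of disjoint sites use distinct nodes. By the second moment inequality, at least one occurs with probability at least
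$$\frac{(N\pi/2)^2}{N\pi+(N\pi)^2}\ge\frac18\min(1,N\pi).$$
Finally, $N\pi\ge c\nu^kr^{(k-1)d}$. □

A gradual schedule cannot jump over the value $b$ of a transversal by more than a relative amount $O(1/m)$. This gives the next lemma.

**Lemma 7.** *Let $d>k/(k-1)$. Suppose that, for some $\lambda\in(0,1)$, there are tuned systems at the scales $\lambda^n$ for all large $n$. Let the schedule be gradual, with $\beta_m\ge m^\theta$ for some $\theta>1/d$ and all large $m$. If (4) fails, then almost surely $\limsup E_m(f,\beta_m)=\infty$.*

**Proof.**

*Step 1.* Put $r_n=\lambda^n$, and let $m_n$ be the first index at which $\beta_m\ge1/(\kappa r_n)$. Since the schedule is gradual, $\kappa r_n\beta_{m_n}\to1$ and
$$\beta_{m_n}/\beta_{m_{n-1}}\le\exp\big(C(m_n-m_{n-1})/m_{n-1}\big).$$
The left side tends to $1/\lambda$, so $m_n-m_{n-1}\ge cm_n$ for large $n$.

Fix an integer $j$ with $\lambda^{-j}\ge\kappa^2$, and fix $\gamma\in(1/\theta,d)$. For large $n$, we have $m_{n+j}\le Cr_n^{-1/\theta}\le r_n^{-\gamma}$.

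*Step 2.* Put $s_n=m_n^kr_n^{(k-1)d}$. The part of the series (4) with $m_{n-1}\le m<m_n$ is at most $Cs_n$, so $\sum s_n=\infty$. Discard the indices with $s_n<n^{-2}$. Among the others, retain a residue class modulo $j+1$ along which $\sum\min(1,s_n)=\infty$. Along the retained indices,
$$r_nm_n\ge n^{-2/k}\,r_n^{\,1-(k-1)d/k}\to\infty .$$

*Step 3.* Let $A_n$ be the event of Lemma 6 at scale $r_n$, with $(m',m,m'')=(m_{n-1},m_n,m_{n+j})$. The earlier retained events depend only on the first $m_{n-1}$ nodes. Given these events, $A_n$ therefore has probability at least $c\min(1,s_n)$.

Lévy's form of the Borel–Cantelli lemma states that, almost surely, infinitely many events of a sequence occur if their conditional probabilities given the past have an infinite sum (Williams, 1991, Section 12.15). Thus infinitely many retained $A_n$ occur.

*Step 4.* When $A_n$ occurs, take the number $b$ of its transversal, and let $m$ be the first index with $\beta_m\ge b$. Then $m_n\le m\le m_{n+j}$ and $\beta_m\le(1+C/m)b$, where we may take $C\ge1$. At time $m$, the transversal is an isolated $(r_n,C/m)$-resonator. By (A2) and Lemma 5, every interpolator satisfies $\|\varphi\|_\infty\ge cr_nm_n$, which tends to infinity. □

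## 5. The example of symbol strings

### 5.1. Input strings and the $\delta$ function

Let $d>1$ and $\lambda=6^{-1/d}$. Take an alphabet of three positive and three negative letters. Let $\Omega$ be the set of infinite strings $X=x_0x_1\cdots$, with the uniform product probability. The strings beginning with a given word of length $n$ form a *cylinder of level $n$*, whose measure is $\lambda^{nd}$.

Put $\bar a=2$ if $k=5$, and $\bar a=5$ if $k=3$. Give each finite word $\omega$ a label $a(\omega)\in[1,\bar a]$. If $X\ne Y$ have the longest common prefix $\omega$, of length $n$, define
$$\delta(X,Y)=\begin{cases}\lambda^n&\text{if $x_n$ and $y_n$ have opposite signs},\\ a(\omega)\lambda^n&\text{otherwise.}\end{cases}$$
This is within a factor $\bar a$ of the compact ultrametric $\lambda^n$. Hence (1) and (A1) hold, and $h_m\to0$ almost surely. Note that a string outside a cylinder is equidistant from all strings inside it.

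For $k=5$, the function $\delta$ is a metric. Indeed, take three distinct strings whose longest common prefix has length $n$. If their next letters are all different, the three distances lie in $[\lambda^n,2\lambda^n]$. Otherwise, two distances are equal and at least $\lambda^n$, while the third is at most $2\lambda^n$.

The objective function, which is bounded and Lipschitz, is
$$f_0(X)=\sum_{n\ge0}\lambda^n\operatorname{sgn}(x_n).$$

Suppose that $X_i$ is the only node in its cylinder of level $n$. Let $Y$ be obtained from $X_i$ by replacing its letter $x_n$ with one of the opposite sign. Only the distance to $X_i$ changes, so
$$u(X_i)-u(Y)=(1-e^{-\beta\lambda^n})\,w_i,\qquad D(Y)\le D(X_i).\tag{12}$$
This proves (A2). Choose $n$ with $m^4\le6^n<6m^4$. Outside an event of probability at most $m^{-2}$, all nodes lie in distinct cylinders of level $n$. For $\beta\ge1$, equation (12) then gives $|w_i|\le24m^5\|\varphi\|_\infty$, and the Borel–Cantelli lemma applies.

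### 5.2. Bipartite patterns

Fix a letter $z$ and an integer $J\ge1$ with $\lambda^{J+1}/(1-\lambda)\le1/2$. For $\ell\in\{3,5,6\}$, select once and for all $p=\lceil\ell/2\rceil$ positive and $q=\lfloor\ell/2\rfloor$ negative letters. An *$\ell$-pattern at $\omega$* has one point in each cylinder $\omega xz^J$, where $x$ runs over the selected letters.

If $\omega$ has length $n$, put $r=\lambda^n$. By the choice of $J$, the value of $f_0$ at each positive point of a pattern exceeds its value at each negative point by at least $r$.

Put $t=\beta r$ and $a=a(\omega)$. The kernel matrix $S(a,t)$ of the pattern has off-diagonal entries $e^{-at}$ within each sign class and $e^{-t}$ between the classes. It has a null vector that is constant on each class, with opposite signs on the two classes, when
$$\Phi_\ell(a,t):=\big(1+(p-1)e^{-at}\big)\big(1+(q-1)e^{-at}\big)-pq\,e^{-2t}=0 .$$
One has $\Phi_\ell(1,t)>0$ for $t>0$, and $\Phi_\ell(a,0)=0$. The derivative in $t$ at $t=0$ equals $4-a$, $12-7a$ and $18-12a$ for $\ell=3,5,6$ respectively. For $\ell\in\{k,6\}$, it is negative at $a=\bar a$.

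Hence there is $t_0\in(0,1]$ such that, for $0<t\le t_0$ and $\ell\in\{k,6\}$, the equation $\Phi_\ell(a,t)=0$ has a root $a_\ell(t)\in(1,\bar a)$.

**Lemma 8.** *Let $\kappa$ be large enough. Suppose that $t'\in[\lambda t_0,t_0]$, $t'\le\beta r\le t'+\eta$, and $|a(\omega)-a_k(t')|\le\eta$. Then every $k$-pattern at $\omega$ is an $(r,\eta)$-resonator at $\beta$ for $f_0$.*

**Proof.** Take $S=S(a_k(t'),t')$, which is within $C\eta$ of the kernel matrix. Normalize its null vector so that $\|v\|_\infty=1$ and $v$ is positive on the positive class.

The numbers $v_i(S\mathbf1)_i$ sum to zero, and one of them has absolute value at least 1. Their sums over the two classes are therefore opposite, and at least 1 in absolute value. It follows that $\sum_iv_i(S\mathbf1)_if_0(Y_i)\ge r$, which is (R1).

For (R2), apply (12) at level $n+1$ to the network whose only nodes are the pattern, and use $\beta\lambda^{n+1}\ge\lambda^2t_0$. □

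When $\beta$ is small, a pattern cannot be kept out of the range of the other nodes. A six-point pattern does not need to be.

**Lemma 9.** *Suppose that the nodes in the cylinder $\omega$ form exactly a 6-pattern, that $t=\beta r\le t_0$, and that $|a(\omega)-a_6(t)|\le\eta$. Then every solution of (2) for $f_0$ satisfies $\|\varphi\|_\infty\ge\lambda r/(16\eta)$.*

**Proof.** Let $v$ equal $\pm1$ on the pattern, according to the signs, and 0 on the other nodes. Each other node is equidistant from the six points, and $\sum v_i=0$. Hence $v$ is an eigenvector of the whole matrix:
$$Zv=\Lambda v,\qquad\Lambda=1+2e^{-a(\omega)t}-3e^{-t}.$$
This expression vanishes at $a_6(t)$, so $|\Lambda|\le2t\eta$.

The function $D$ takes a common value $D_0$ on the pattern. By (2) and the symmetry of $Z$,
$$\Lambda\langle v,w\rangle=D_0\sum_iv_if_0(X_i)\ge3D_0r .$$
Thus some node of the pattern has $|w_i|\ge D_0r/(4t\eta)$. Equation (12) at level $n+1$ gives $\lambda t|w_i|/2\le2D_0\|\varphi\|_\infty$, and the result follows. □

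### 5.3. Behavior of the interpolator for all small $\beta$

We now fix the labels. Words beginning with a negative letter receive the label $a_k(t_0)$. For each $n\ge1$, the $N=6^n/2$ words of length $n$ beginning with a positive letter receive, in any order, the labels
$$1+(\bar a-1)j/N,\qquad1\le j\le N .$$
The empty word has label 1. Call the resulting space $\Omega_{k,d}$.

**Theorem 2.** *Let $d>1$ and $\theta<k/((k-1)d+1)$. There is $\varepsilon>0$ such that, on $\Omega_{k,d}$, almost surely for all large $m$,*
$$\inf_{0<\beta\le m^\theta}E_m(f_0,\beta)\ge m^{\varepsilon/2}.$$

**Proof.**

*Step 1.* Put $\theta_\ell=\ell/((\ell-1)d+1)$. Since $1/\theta_\ell=d-(d-1)/\ell$, we have $1/d<\theta_6<\theta_k<1$. We may assume that $\theta>\theta_6$. Fix $\alpha\in(1/d,\theta_6)$.

To each $\beta\le m^\theta$, attach a size $\ell$ and a scale $r=\lambda^n$ as follows:

- if $\beta\le m^\alpha$, take $\ell=6$ and $m^\alpha r\in(\lambda t_0,t_0]$;
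- otherwise, take $\ell=k$ and $\beta r\in(\lambda t_0,t_0]$.

There are $O(\ln m)$ possible pairs $(\ell,n)$, and always $r\le m^{-\alpha}$. Put $\eta=rm^{-\varepsilon}$. If $\varepsilon$ is small enough, then for large $m$, uniformly over these pairs,
$$m^\ell r^{(\ell-1)d+1}\ge m^{3\varepsilon},\qquad\eta\ge1/m,\qquad\eta r^{-d}\ge m^{\varepsilon}.\tag{13}$$

*Step 2.* Cover $[1,\bar a]$ by $O(m)$ subintervals of length $\eta$, and let $I$ be one of them. By (13), at least $c\eta r^{-d}$ words of length $n$ have their label in $I$.

Call *cells* the cylinders of the largest level $n'$ with $\lambda^{n'}\ge C_1r\ln m$. A cell contains $O(\ln^dm)$ cylinders of level $n$, and has measure $o(1/m)$. We can therefore select $c\eta r^{-d}/\ln^dm$ words with label in $I$, all in different cells. Say that such a cell *succeeds* if its nodes form exactly an $\ell$-pattern at the selected word.

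*Step 3.* Suppose first that the sample size is Poisson with mean $m$. The cells then succeed independently, each with probability at least $c(mr^d)^\ell$. By (13), the expected number of successes is at least $cm^{2\varepsilon}/\ln^dm\ge m^\varepsilon$. The probability of no success is thus at most $e^{-m^\varepsilon}$.

A Poisson variable of mean $m$ equals $m$ with probability at least $c/\sqrt m$. For exactly $m$ nodes, the probability of no success is therefore at most $C\sqrt m\,e^{-m^\varepsilon}$. This is summable over all $(m,\ell,n,I)$. Almost surely, for all large $m$, every triple $(\ell,n,I)$ has a successful cell.

*Step 4.* Given $\beta$, choose $I$ containing $a_\ell(\beta r)$, and take a successful cell. If $\ell=6$, apply Lemma 9. If $\ell=k$, the pattern is isolated, and it is a resonator by Lemma 8, so (A2) and Lemma 5 apply. In both cases $\|\varphi\|_\infty\ge cr/\eta=cm^\varepsilon$. Since $f_0$ is bounded, the theorem follows. □

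### 5.4. Sharpness of the two conditions

**Theorem 3.** *Let $k\in\{3,5\}$ and $d>k/(k-1)$. The spaces below are compact, satisfy (1), and are metric when $k=5$.*

*(a) On $\Omega_{k,d}$, consider any gradual schedule. If (4) holds, then almost surely $E_m(f,\beta_m)\to0$ for every Lipschitz $f$. If (4) fails, then almost surely $\limsup E_m(f_0,\beta_m)=\infty$.*

*(b) For every schedule that fails (3), gradual or not, the labels can be chosen so that $E_m(f_0,\beta_m)$ does not tend to 0 in probability.*

**Proof.** Fix $\theta$ with $1/d<\theta<k/((k-1)d+1)$. The convergence statement follows from Theorem 1. If $\beta_m\le m^\theta$ infinitely often, both divergence statements follow from Theorem 2. Assume therefore that $\beta_m>m^\theta$ for all large $m$.

(a) For each word $\omega$ of length $n$ beginning with a negative letter, form a site from the $k$ cylinders $\omega xz^J$ of Section 5.2. By Lemma 8 with $t'=t_0$, these sites form a tuned system at scale $r=\lambda^n$, with $b=t_0/r$. Lemma 7 gives the conclusion.

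(b) There are infinitely many $m$ with $\beta_m\le Cm^{k/((k-1)d)}$. For each of them, define $n$ and $r=\lambda^n$ by $\beta_mr\in(\lambda t_0,t_0]$. Pass to a subsequence along which the levels $n$ are distinct. Give every word of such a length $n$ the label $a_k(\beta_mr)$, and all other words the label 1.

By Lemma 8, every $k$-pattern at level $n$ is an $(r,1/m)$-resonator at $\beta_m$. We have $m\le r^{-1/\theta}$ and $m^kr^{(k-1)d}\ge c$. Lemma 6, with $m'=0$ and $m''=m$, thus provides an isolated pattern with probability bounded below. By (A2) and Lemma 5, with probability bounded below, every interpolator has $\|\varphi\|_\infty\ge crm$. This tends to infinity because $d>k/(k-1)$. □

## 6. The example of the maximum norm

The labels of Section 5 were designed to produce resonance. We now show that the same threshold appears in a familiar space.

**Theorem 4.** *Let $\Omega=[0,1]^d$, $d\ge3$, with the uniform probability and $\delta(X,Y)=\|X-Y\|_\infty$. Consider a gradual schedule with $\beta_m\ge m^\theta$ for some $\theta>1/d$ and all large $m$. Almost surely, the matrix $Z$ is invertible for every $m$, and the following statements hold.*

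*(a) If $\sum m^4\beta_m^{-4d}<\infty$, the interpolators of every Lipschitz function converge to it uniformly.*

*(b) Otherwise, the interpolators of the first coordinate function are unbounded in the uniform norm.*

**Proof.** Part (a) follows from Theorem 1. We prove invertibility, and then check the hypotheses of Lemma 7 with $k=5$ and with $f$ the first coordinate function. Conditions (1) and (A1) are clear.

*Step 1: invertibility.* Up to a null set, $\Omega^m$ is a finite union of open polyhedra on which all $\delta_{ij}$ are linear forms. On each of them,
$$\det Z=\sum_\pi\operatorname{sgn}(\pi)\exp\Big(-\beta\sum_i\delta_{i\pi(i)}\Big),$$
and only the identity permutation has exponent zero. Exponentials of distinct linear forms are linearly independent. Hence $\det Z$ is a nonzero analytic function there, and it vanishes only on a null set.

*Step 2: property (A2).* Put $\tau=m^{-4}$. Outside an event of probability $O(m^{-2})$, two things hold. Every node is farther than $\tau$ from the boundary. For every $i\ne j$, the largest absolute coordinate of $X_i-X_j$ exceeds all the others by more than $2\tau$.

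Let $e=(1,\dots,1)$. For $j\ne i$ and $|s|\le\tau$, we then have $\delta(X_i+se,X_j)=\delta_{ij}\pm s$, with a sign independent of $s$. All terms but the $i$-th therefore cancel in the identity
$$u(X_i+se)+u(X_i-se)-2\cosh(\beta s)\,u(X_i)=-2w_i\sinh(\beta s)\qquad(0<s\le\tau).$$
For $\beta\ge1$, take $s=\min(\tau,1/\beta)$, so that $\tau\le\beta s\le1$. This gives $|w_i|\le Cm^5\|\varphi\|_\infty$, and (A2) follows from the Borel–Cantelli lemma.

*Step 3: a singular configuration.* Consider the following points, whose further coordinates are zero:
$$P_1=(1,1,0),\quad P_2=(1,-1,0),\quad P_3=(-1,1,0),$$
$$P_4=(0,0,1),\quad P_5=(0,0,-1),\quad P_0=(-1,-1,0).$$
The points $P_1,\dots,P_5$ have the distances of $K_{3,2}$. At scale parameter $t$, their kernel matrix $S$ has determinant
$$(1-e^{-2t})^4(1-2e^{-2t}),$$
which has a simple zero at $t_1=\frac12\ln2$. At $t_1$, the null space is spanned by $v=(2^{-1/2},2^{-1/2},2^{-1/2},-1,-1)$, and
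$$\sum_iv_i(S\mathbf1)_if(P_i)=1+\sqrt2,\qquad\sum_iv_iK(P_0,P_i)=-2^{-3/2}.$$
The second equality shows that the $6\times5$ matrix obtained by adding to $S$ the row of $P_0$ has rank five.

*Step 4: tuned systems.* By compactness, there is a neighborhood of $(P_1,\dots,P_5,t_1)$ with two properties. The $6\times5$ matrix has its smallest singular value bounded below. Moreover, whenever $S$ is singular, each null vector with $\|v\|_\infty=1$ makes the first sum of Step 3 at least 1 in absolute value.

The determinant changes sign at $t_1$. If the five points move by at most a sufficiently small $\varepsilon_0<1/2$, their matrix is therefore singular at some $t'$, as close to $t_1$ as we wish.

For small $r$, choose $cr^{-d}$ disjoint cubes of side $4r$ in $\Omega$. In the cube with center $O$, form a site with the five parts
$$O+r\big(P_i+[-\varepsilon_0,\varepsilon_0]^d\big),\qquad1\le i\le5 .$$
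For a transversal, put $b=t'/r$. Translation does not affect the sum in (R1), because $\sum_iv_i(S\mathbf1)_i=0$, and dilation multiplies it by $r$. Hence (R1) holds for $b\le\beta\le(1+\eta)b$. When $\eta$ is small, evaluation at the transversal and at $O+rP_0$ gives (R2). For $\kappa$ large enough, these systems are thus tuned, and Lemma 7 with $\lambda=1/2$ proves (b). □

For instance, on the three-dimensional cube, the schedule $m^\theta$ converges for $\theta>5/12$ and diverges for $1/3<\theta\le5/12$. The bound $\ln(m-1)/s$ corresponds to the exponent $2/3$.

## 7. Conclusion

For exact interpolation at random nodes under condition (1), the exponent $2/d$ given by Courrieu's bound can be lowered to $3/(2d)$ for arbitrary dissimilarities, and to $5/(4d)$ for metrics. For deterministic schedules it can be lowered no further, provided that $d>3/2$ and $d>5/4$ respectively. In particular, his theorem allowing an arbitrarily slow growth of $\beta$ does not extend to the interpolating weights. The exponents reflect the smallest clusters that can resonate: three points in general, and five points under the triangle inequality.

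Three questions are left open. We have not determined the thresholds in smaller dimensions. If $\beta$ may depend on the data, Theorems 1 and 2 place the best exponent between $k/((k-1)d+1)$ and $k/((k-1)d)$ for $d>1$, but do not identify it. Finally, Theorem 4 does not cover slower schedules on the cube, such as a constant $\beta$, although Theorem 2 covers them on the spaces of strings.
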